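# When Minimum-Entropy Selection Is Optimal for In-Context Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ME-ICPO algorithm of Yu et al. (2026) draws $k$ responses per round and keeps in context the one that leaves the next policy with the least entropy. Its supporting theory has one response per round, so it does not cover this choice. We analyze the choice for the one-layer attention policy of that theory, with step size $c/t$, on a Bernoulli bandit with failure probabilities $\ell_1<\ell_2\le\dots\le\ell_K$. We take the update that penalizes failures and has no forced exploration. Keeping a random response, or one of highest reward, leaves constant per-round regret for all $c$ and $k$. For large $k$, minimum-entropy selection reaches regret of order $(\ell_1^k+c^{-1}\log c)/k$. No selection rule has a better leading constant, even if it knows the best arm. This optimality ends at a threshold of constant width, at $k=\log(c/\log c)/\log(1/\ell_2)$. Beyond it the loop can commit to a wrong arm forever, and we determine the limiting law of that arm.

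## 1 Introduction

A language model can improve at test time by reading its earlier attempts together with their scores. Yu et al. (2026) model this process as in-context policy optimization (ICPO). They prove that one layer of linear self-attention can be trained to reproduce a bandit policy update.

Their practical algorithm has one more step. It samples several attempts and stores only the one that makes the model most confident. Their ablation identifies this step as the most important: without it, accuracy on AIME 2024 falls from 30.05% to 5.77%. Yet the step looks dangerous, because an agent that stores whatever makes it confident will suppress evidence against its current favorite. This leads to our question:

> *Can a rule that only seeks confidence find the best action, and how far is it from the best possible way of choosing what to keep?*

We answer this question inside the ICPO model. Our contributions are as follows.

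- We prove a lower bound on the long-run regret of every selection rule, including rules that know the task. Random and highest-reward selection stay a constant away from zero regret.
- We prove that minimum-entropy selection attains the lower bound, with its leading constant, when $k$ is large but below a threshold.
- We locate the threshold to within an additive constant, and compute the law of the arm to which the loop commits at and beyond it.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, $\mathbf e_a$ for a standard basis vector, and $\mathrm{Ent}$ for Shannon entropy. The constant $k_0$ and the constants in $O,\Omega,\Theta$ may depend on the task and on parameters declared fixed. They never depend on $k$, $c$ or $t$.

## 2 Related Work

**In-context reinforcement learning.** The closest work is Yu et al. (2026), from which we take both the network and the selection rule. Their theorems concern imitation of a teacher and, for small $c$, stability under a perturbed reward. Lin et al. (2023) construct transformers that run bandit algorithms. Kaneko and Baldwin (2026) relate learning from scored examples to policy gradients. These results describe what a network does with a given context. We fix the network and study the rule that builds the context.

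**Selection at test time.** Legrand et al. (2026) report gains from choosing reasoning steps by confidence. In a bandit experiment, de Vries et al. (2026) observe that excessive selection pressure causes premature convergence. Li and Long (2026) bound the overfitting caused by choosing in-context examples adaptively. We know of no earlier optimality theorem or threshold for lookahead entropy selection.

**Confirmation bias, finite memory and annealing.** Rabin and Schrag (1999) show that confirmation bias can make a wrong belief permanent. Lefebvre et al. (2022) show that it can increase reward when choices are noisy. Both effects occur here, on opposite sides of the threshold. Our proofs borrow two classical ideas. The early phase of the loop behaves like the rule of Robbins (1956), which abandons an arm after $k$ consecutive failures. The later phase is analyzed by comparing barrier heights with the available time, as in simulated annealing (Hajek, 1988). We prove all the estimates we need directly.

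## 3 Preliminaries

Arm $a\in[K]$, where $K\ge2$, gives independent Bernoulli rewards of mean $w_a$, with
$$1>w_1>w_2\ge\dots\ge w_K>0.$$
Put $\ell_a=1-w_a$ and $\Delta_a=w_1-w_a$. We call reward $1$ a success and reward $0$ a failure.

**The policy.** Given a context $(a_1,r_1),\dots,(a_t,r_t)$, the ICPO policy with identity regularizer is
$$\mathbf p_t=(1-\gamma)\,\mathrm{softmax}\Big(\frac ct\sum_{u=1}^t(r_u-\lambda)\mathbf e_{a_u}\Big)+\frac\gamma K\mathbf 1,$$
and $\mathbf p_0$ is uniform. One linear attention layer computes these logits exactly, up to a multiple of $\mathbf 1$. In the notation of Yu et al., take $\mathbf W^{PV}=\mathrm{Diag}(c\mathbf I_K,0)$ and $\mathbf W^{KQ}\mathbf q=(-\lambda\mathbf 1,1)$.

Except in Proposition 5, which explains the choice, we set $\lambda=1$ and $\gamma=0$. If $m_{t,a}$ counts the failures of arm $a$ in the context, then
$$p_{t,a}\propto e^{-\eta_tm_{t,a}},\qquad \eta_t=c/t.$$
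The per-round regret is $R_t=\sum_a\Delta_ap_{t,a}$.

**Selection rules.** In round $t+1$, the agent draws $k$ arms independently from $\mathbf p_t$ and observes an independent reward for each. A *selection rule* appends exactly one of these $k$ pairs to the context. It may use the whole past, extra randomness and the task $\mathbf w$. We single out three rules, each of which breaks ties uniformly among the candidates.

- The *random rule* keeps a uniformly chosen pair.
- The *highest-reward rule* keeps a pair of largest reward.
- The *minimum-entropy rule* keeps a pair that minimizes $\mathrm{Ent}(\mathbf p_{t+1})$.

Arm $i$ **dominates** at time $t$ if $p_{t,i}\ge k^2p_{t,a}$ for every $a\ne i$. It **wins** if it dominates at all sufficiently large times.

## 4 Theoretical Guarantees for Selection

All proofs are in Appendix A.

### 4.1 Limits on Selection Rules

We first show that selecting by reward does not drive the regret to zero.

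**Theorem 1 (Selecting by reward).** For all $c>0$ and $k\ge1$, the random and highest-reward rules satisfy, almost surely,
$$\liminf_{t\to\infty}R_t\ \ge\ \frac{K}{\sum_a1/\ell_a}-\ell_1\ >\ 0.$$
Moreover, every rule that keeps a success whenever one is offered has $\liminf_tR_t=\Omega(1/k)$ almost surely, however it breaks ties.

The next theorem gives the benchmark for arbitrary rules. Define
$$R^\star=\frac1k\Big(\ell_1^k+\frac{\log c}{c}\Big)\sum_{a\ne1}\frac{\Delta_a}{\ell_a}.$$

**Theorem 2 (Lower bound for every rule).** Fix $A>0$ and let $k_0\le k\le A\log c$. Every selection rule satisfies, almost surely,
$$\limsup_{t\to\infty}R_t\ge\Big(1-O\big(\tfrac{\log k}{k}\big)\Big)R^\star .$$

The two terms of $R^\star$ have different causes. With probability about $\ell_1^k$, all candidates are failures of the best arm, and one of them must be kept. In addition, the normalization by $t$ keeps diluting the stored evidence. Both losses must be offset by new failures of the other arms, so those arms must still be sampled.

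### 4.2 Optimality of the Minimum-Entropy Rule

**Theorem 3 (Matching upper bound).** Use the minimum-entropy rule.

(a) Fix $A>0$ and let $k_0\le k\le A\log c$. Almost surely on the event that arm $i$ wins, every limit point of $p_{t,a}$, for $a\ne i$, equals
$$\Big(1+O\big(\tfrac{\log k}k\big)\Big)\frac{\ell_i^k+c^{-1}\log c}{k\ell_a}.$$
In particular, if arm 1 wins, every limit point of $R_t$ is $(1+O(\frac{\log k}k))R^\star$.

(b) Fix $\varepsilon\in(0,1)$. There is $\delta>0$ such that, whenever
$$k_0\le k<(1-\varepsilon)\frac{\log c}{\log(1/\ell_2)},$$
with probability at least $1-c^{-\delta}$ arm 1 dominates at all times after $O(c\log c)$.

**Remark.** Take $k$ in the range of (b) with $k\ge\log c/\log(1/\ell_1)$. The long-run regret is then $\Theta(1/c)$ with high probability. With the same network and the same number of samples, the highest-reward rule has regret $\Omega(1)$. No tie-breaking scheme improves the latter beyond order $1/\log c$.

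**Remark.** The rule does suppress evidence. It records a failure of a dominant arm $i$ only when it has no alternative, which happens with probability about $\ell_i^k$. This raises the ratios between failure probabilities to the power $k$. As $\eta_t$ decreases, more such accidents are needed to remove a dominant arm, and eventually removal becomes too unlikely to occur. The best arm reaches this point first. The loop finds it during the period in which it can hold the lead and the other arms cannot.

### 4.3 A Sharp Threshold in the Number of Candidates

For very large $k$, that period disappears. Define
$$k^\star=\frac{\log(c/\log c)}{\log(1/\ell_2)},\qquad \pi_a=\int_0^\infty\ell_ae^{-\ell_ax}\prod_{b\ne a}(1-e^{-\ell_bx})\,dx .$$
Thus $\pi$ is the law of the index of the largest among independent exponential variables with rates $\ell_1,\dots,\ell_K$.

**Theorem 4 (Law of the winner).** Use the minimum-entropy rule. Let $k,c\to\infty$ with $k=O(\log c)$. Then
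$$\mathbb P(\text{arm 1 wins})\to1\quad\Longleftrightarrow\quad k^\star-k\to\infty .$$
More precisely, suppose that the limits $\theta_a=\lim c\,\ell_a^k/\log c\in[0,\infty]$ exist and that $\theta_2<\infty$. Let $\pi^F$ be $\pi$ conditioned on $F=\{a:\theta_a<\infty\}$. Let $(X_s)_{s\ge0}$ be the Markov chain that starts from $\pi^F$ and, in state $a$, redraws its state from $\pi^F$ at rate $\theta_a$. Then
$$\mathbb P(\text{arm }a\text{ wins})\to\mathbb P(X_1=a)\qquad\text{for every }a.$$

**Remark.** With two arms, the probability of committing to the worse arm tends to
$$\frac{\ell_1}{\ell_1+\ell_2}\exp\Big(-\frac{\theta_2\ell_2}{\ell_1+\ell_2}\Big),\qquad \theta_2=\lim\ell_2^{\,k-k^\star}.$$
When $\theta_2=0$, multiplying this probability by $\Delta_2$ gives exactly the constant in Theorem 1. A bounded number of extra candidates can therefore erase almost the whole advantage of the rule.

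Finally, among $\lambda\in[0,1]$ and $\gamma\in[0,1)$, ours is the only setting in which Theorem 3(b) can hold.

**Proposition 5.** Let $K=2$, $\lambda\in[0,1]$, $\gamma\in[0,1)$ and $(\lambda,\gamma)\ne(1,0)$. There are $k_1$ and $\rho>0$ such that, for all $k\ge k_1$ and all $c>0$, with probability at least $\rho$ the minimum-entropy rule has $p_{t,2}>p_{t,1}$ for every $t\ge1$.

## 5 Conclusion

In the ICPO model, keeping the response that makes the policy most confident can be asymptotically as good as selecting with full knowledge of the task. The number of candidates must, however, stay below an explicit threshold. Our results assume exact entropies, the identity regularizer, and independent external rewards rather than majority-vote rewards. We have not made $k_0$ explicit, and we make no empirical claim about language models. Whether $k_0=2$ suffices for finding the best arm as $c\to\infty$ remains open.

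## Appendix A: Proofs for Section 4

### A.1 Preliminaries and Key Lemmas

Write
$$C=\log c,\qquad h=2\log k,\qquad \Lambda_a=k\log(1/\ell_a).$$
Then $\Lambda_1>\Lambda_2\ge\dots\ge\Lambda_K$, and each is $\Theta(k)$. Outside the proofs of Theorem 1 and Proposition 5, $k$ is sufficiently large.

A *leader* is an arm with the smallest count. The *gap* of $a$ relative to $i$ is $m_{t,a}-m_{t,i}$. Arm $i$ dominates exactly when every other arm has gap at least $h/\eta_t$.

Let $\mathcal F_t$ be the history after $t$ rounds. Let $f_{t,a}$ be the conditional probability that round $t+1$ keeps a failure of $a$. Every rule satisfies
$$(p_{t,a}\ell_a)^k\le f_{t,a}\le kp_{t,a}\ell_a.\tag{1}$$

**Lemma 6 (What the minimum-entropy rule keeps).**

(a) Suppose $i$ dominates at time $t\ge1$. The rule prefers a failure of any other arm to a success, and a success to a failure of $i$. With $y_a=\eta_t(m_{t,a}-m_{t,i})$ for $a\ne i$,
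$$\big(1-\tfrac Kk\big)\ell_i^k\le f_{t,i}\le\ell_i^k,\qquad \big(1-\tfrac Kk\big)k\ell_ae^{-y_a}\le f_{t,a}\le k\ell_ae^{-y_a}.$$
In particular, $f_{t,a}\ge4e^{-y_a}$.

(b) Suppose there are at least two leaders and $\eta_{t+1}$ exceeds a constant depending on $K$. The rule keeps a failure of a leader whenever one is offered. That leader is $a$ with probability proportional to $\ell_a$. In particular, $f_{t,a}\ge\ell_1/K$ for each leader $a$.

*Proof.* Keeping a success gives the logits $-\eta_{t+1}\mathbf m_t$. Keeping a failure of $a$ lowers coordinate $a$ of this vector by $\eta_{t+1}$. For $\mathbf p=\mathrm{softmax}(\mathbf s)$,
$$\partial\,\mathrm{Ent}(\mathbf p)/\partial s_a=-p_a\big(\log p_a+\mathrm{Ent}(\mathbf p)\big).$$

(a) Since $\eta_{t+1}\ge\eta_t/2$, an arm $a\ne i$ has probability at most $1/k<1/K$ while its logit is being lowered. The derivative is then positive, so the entropy falls. While the logit of $i$ is being lowered, it remains the strict maximum except possibly at the endpoint. Then $\mathrm{Ent}(\mathbf p)>-\log p_i$, so the entropy rises. This proves the ranking and gives $f_{t,i}=(p_{t,i}\ell_i)^k$.

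A failure of $a$ is kept if the other $k-1$ candidates are all arm $i$. Hence $f_{t,a}\ge k\ell_ae^{-y_a}p_{t,i}^k$. Now use (1) and $p_{t,i}^k\ge(1-K/k^2)^k\ge1-K/k$.

(b) As $\eta\to\infty$, the entropy of $\mathrm{softmax}(-\eta\mathbf m)$ tends to the logarithm of the number of leaders, uniformly over integer vectors $\mathbf m$. Only a leader's failure reduces that number. All such failures give the same entropy, and all leaders have the same sampling probability, which is at least $1/K$. ∎

We use two standard martingale facts.

**Lemma 7.**

(a) Let $V_t\ge0$ satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+b_t$ between stopping times $\tau\le\tau'$, where the $b_t\ge0$ are deterministic. Given $\mathcal F_\tau$, the probability that $V_t\ge M$ for some $t\in[\tau,\tau']$ is at most $(V_\tau+\sum_{t\ge\tau}b_t)/M$.

(b) Let $g_t$ be adapted, with increments bounded by 1 and drift $d_t=\mathbb E[g_{t+1}-g_t\mid\mathcal F_t]$. Almost surely, if $d_t\le v$ at all large $t$ for which $g_t>vt$, then $\limsup g_t/t\le v$. The symmetric statement holds for $\liminf$.

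*Proof.* For (a), apply the maximal inequality to the stopped nonnegative supermartingale $V_t+\sum_{u\ge t}b_u$.

For (b), the martingale $N_t=g_t-\sum_{u<t}d_u$ is $o(t)$ almost surely. Sum the increments from the last time $u\le t$ with $g_u\le vu$, or from the time at which the hypothesis begins to hold, whichever is later. This gives $g_t-vt\le2\max_{u\le t}|N_u|$ plus a term bounded in $t$. ∎

The next lemma gives a condition under which a lead is permanent.

**Lemma 8 (Permanent leads).** Fix $B\ge1$ and $\varepsilon>0$, and use the minimum-entropy rule. Suppose an arm $i$, a number $\eta>0$ and an integer $J\ge1$ satisfy
$$k/B\le\eta J\le Bk,\qquad Jk\le BC,\qquad \sum_{j=0}^{J-1}(\Lambda_i-\eta j)\ge(1+\varepsilon)C.$$
Suppose all gaps relative to $i$ are at least $J$ at a stopping time $\tau\in[c/\eta,2c/\eta]$. Then, with conditional probability $1-c^{-\Omega(1)}$, arm $i$ dominates at every $t\ge\tau$.

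*Proof.* The last hypothesis gives $J\Lambda_1\ge C$, so $Jk=\Theta(C)$. Choose a constant $\sigma\in(0,1)$ such that, with $\beta=\sigma k$,
$$\sigma J\Lambda_1\le\varepsilon C/2,\qquad 4\beta\le\min(\Lambda_K,C).$$
Since $\beta^2/\eta\ge\sigma^2Jk/B$, there is a constant $M\ge2$ with $M\beta^2/\eta\ge3C$. Put $t_0=\lceil Mc/\eta\rceil$, so that $t_0\le 2Mc/\eta=O(cC)$. If $t\le t_0$, any gap $g>\sigma J$ satisfies
$$\eta_tg\ge\frac{\sigma k}{2MB}\ge2h.\tag{2}$$

*From $\tau$ to $t_0$.* Stop when some gap reaches $j_0=\lfloor\sigma J\rfloor$. Until then $i$ dominates, by (2). Fix $a\ne i$ and let $g_t$ be its gap. Since $\eta_t\le\eta$, Lemma 6 shows that $g_t$ rises with probability at least $e^{-\eta g_t}$ and falls with probability at most $e^{-\Lambda_i}$. Define
$$\psi_j=\exp\sum_{n=j+1}^{J-1}(\Lambda_i-\eta n),\qquad \phi(g)=\sum_{j=g}^{J-1}\psi_j,$$
with $\phi(g)=0$ for $g\ge J$.

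For $1\le g<J$ we have $e^{-\Lambda_i}\psi_{g-1}=e^{-\eta g}\psi_g$, so $\phi(g_t)$ has nonpositive drift there. For $g\ge J$ its drift is at most $e^{-\Lambda_i}$. Also,
$$\Lambda_i+\log\psi_{j_0}\ge(1+\varepsilon)C-j_0\Lambda_i\ge(1+\varepsilon/2)C.$$
By Lemma 7(a) and a union bound, we stop by time $t_0$ with probability at most $Kt_0c^{-1-\varepsilon/2}=c^{-\Omega(1)}$.

*After $t_0$.* Suppose we have not stopped. For each $a\ne i$, consider
$$V_t=\exp\big(-\beta(g_t-ht/c)\big).$$
Domination ends only when one of these processes exceeds 1. By (2), $V_{t_0}\le e^{-\beta\sigma J/2}=c^{-\Omega(1)}$. While $i$ dominates there are two cases, in both of which we use $h\le\beta$.

If $\eta_tg_t\le2\beta$, then $f_{t,a}\ge4e^{-2\beta}$, $f_{t,i}\le e^{-4\beta}$ and $\beta h/c\le\beta^2e^{-4\beta}\le e^{-2\beta}$. Therefore
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t\exp\big(\beta h/c+e^{-3\beta}-2e^{-2\beta}\big)\le V_t.$$

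If $\eta_tg_t>2\beta$, then $V_{t+1}\le b_t:=e^{\beta+1-\beta^2t/c}$. These bounds satisfy
$$\sum_{t\ge t_0}b_t\le e^{\beta+1}(1+c/\beta^2)c^{-3}\le1/c.$$
Lemma 7(a) and a union bound over $a$ complete the proof. ∎

### A.2 Selecting by Reward

*Proof of Theorem 1.* Put $q_a=p_{t,a}\ell_a$ and $Q=\sum_aq_a$, so that $R_t=Q-\ell_1$. The random rule has $f_{t,a}=q_a$, and the highest-reward rule has $f_{t,a}=Q^{k-1}q_a$.

For $a<b$, let $g_t=m_{t,b}-m_{t,a}$ and $v=c^{-1}\log(\ell_b/\ell_a)\ge0$. If $g_t>vt$, then $q_a>q_b$, so the drift of $g_t$ is negative. By Lemma 7(b), every limit point of the policy satisfies $q_1\le\dots\le q_K$. At such a point, Chebyshev's sum inequality gives
$$1=\sum_a\frac{q_a}{\ell_a}\le\frac QK\sum_a\frac1{\ell_a}.$$
This is the first claim.

For the second claim, let $g_t=\min_{a\ne1}m_{t,a}-m_{t,1}$. Here $\sum_af_{t,a}=Q^k$ and $f_{t,1}\ge q_1^k$, so the drift is at most $Q^k-2q_1^k$. If $\eta_tg_t>\log(2Kk/\ell_1)$, then $Q/q_1\le1+1/(2k)$ and the drift is negative. Lemma 7(b) gives
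$$\liminf_t\ \max_{a\ne1}p_{t,a}/p_{t,1}\ge\ell_1/(2Kk),$$
and hence $\liminf_t R_t=\Omega(1/k)$. ∎

### A.3 The Optimal Long-Run Policy

Let $k\le AC$ and $\epsilon_k=(\log k)/k$. For arms $a\ne i$, put
$$\mu=\ell_i^k+C/c,\qquad x_a=\frac{\mu}{k\ell_a},\qquad y^*=\log(1/x_a).$$
Let $g_t=m_{t,a}-m_{t,i}$ and $y_t=\eta_tg_t=\log(p_{t,i}/p_{t,a})$. We claim that
$$\ell_i^k+y/c=(1+O(\epsilon_k))\mu\qquad\text{whenever }|y-y^*|\le1.\tag{3}$$
Indeed, $z=c\mu$ satisfies $z\ge C\ge k/A$, and $y^*=C-\log z+\log(k\ell_a)$. The relative error in (3) is thus $|y-C|/z\le(\log z+O(\log k))/z=O(\epsilon_k)$.

*Proof of Theorem 2.* Take $i=1$. It suffices to work on the event $\limsup R_t<R^\star$. Since $R^\star\le\Delta_2/k^2$ for large $k$, on this event $p_{t,1}\ge1-k^{-2}$ eventually. The inequality $\log u\le u-1$ then gives
$$y_t=\log p_{t,1}+y^*-\log(p_{t,a}/x_a)\ge y^*-p_{t,a}/x_a.$$
Combine this with (1), (3) and $1/c\le\mu/C$. For all large $t$,
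$$D_t:=f_{t,a}-f_{t,1}-\frac{y_t}c\le\mu\Big[\Big(1+\frac1C\Big)\frac{p_{t,a}}{x_a}-1+O(\epsilon_k)\Big].$$

The process $g_t/t$ is bounded. Its increments have size at most $2/(t+1)$ and conditional mean $D_t/(t+1)$. Its martingale part therefore converges, so the partial sums of $D_t/(t+1)$ are bounded almost surely. It follows that
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{t\le n}\frac{p_{t,a}}{t+1}\ge(1-O(\epsilon_k))x_a.$$
Multiply by $\Delta_a$ and sum over $a\ne1$. The result follows because $\sum_{a\ne1}\Delta_ax_a=R^\star$, and logarithmic averages of $R_t$ are asymptotically at most $\limsup R_t$. ∎

*Proof of Theorem 3(a).* Put $y^\pm=y^*\pm\kappa\epsilon_k$ for a large constant $\kappa$. While $i$ dominates, Lemma 6(a) and (3) give
$$y_t>y^+\ \Longrightarrow\ f_{t,a}-f_{t,i}\le\mu e^{-\kappa\epsilon_k}-\big(1-\tfrac Kk\big)\ell_i^k\le y^+/c,$$
$$y_t<y^-\ \Longrightarrow\ f_{t,a}-f_{t,i}\ge\big(1-\tfrac Kk\big)\mu e^{\kappa\epsilon_k}-\ell_i^k\ge y^-/c.$$
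By Lemma 7(b), if $i$ wins then every limit point of $y_t$ lies in $[y^-,y^+]$. Finally, $p_{t,a}=p_{t,i}e^{-y_t}$ and $p_{t,i}\ge1-K/k^2$. ∎

### A.4 Finding the Best Arm

*Proof of Theorem 3(b).* Decreasing $\varepsilon$ only strengthens the claim, so assume
$$(1-\varepsilon)\Lambda_1/\Lambda_2\ge1+\varepsilon.\tag{4}$$

**Step 1: choosing the time window.** Since $\Lambda_2<(1-\varepsilon)C$, continuity gives $\eta\in(0,\Lambda_2)$ with
$$\sum_{j\ge0}(\Lambda_2-\eta j)_+=(1-\varepsilon)C.\tag{5}$$
Put $J=\lceil\Lambda_2/\eta\rceil$. The sum is an arithmetic progression with $J$ positive terms, so
$$\Lambda_2\le\eta J\le2\Lambda_2,\qquad J\Lambda_2/2\le(1-\varepsilon)C\le J\Lambda_2.$$
Also $\Lambda_1-\eta j\ge(\Lambda_1/\Lambda_2)(\Lambda_2-\eta j)$. By (4), the numerical hypotheses of Lemma 8 hold for $i=1$.

Let $I=[c/\eta,(1+1/k)c/\eta]$, and note that $c/\eta=O(cC)$. It remains to show that, with probability $1-c^{-\Omega(1)}$, the counts visit the set
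$$\mathcal T=\{\mathbf m:\ m_a-m_1\ge J\text{ for all }a\ne1\}$$
at some time in $I$.

**Step 2: arm 1 is never far behind.** Let $Y_t=\sum_a(m_{t,1}-m_{t,a})_+$ for $t\le2c/\eta$. Only a failure of arm 1 increases $Y_t$, and it does so by at most $K$.

Suppose $Y_t\ge\kappa J$. Then $p_{t,1}\le e^{-\kappa\Lambda_2/(2K)}$, and a failure of a leader decreases $Y_t$ by 1. By (1),
$$\mathbb E[e^{k(Y_{t+1}-Y_t)}\mid\mathcal F_t]\le1+ke^{Kk-\kappa\Lambda_2/(2K)}-\tfrac12(\ell_1/K)^k\le1$$
for a large constant $\kappa$. If instead $Y_t<\kappa J$, then $e^{kY_{t+1}}\le e^{(\kappa+K)Jk}$.

There are $O(cC)$ rounds, and $Jk=\Theta(C)$. Lemma 7(a) therefore gives a constant $\kappa'$ such that, with probability at least $1-1/c$, we have $Y_t\le\kappa'J$ throughout $I$.

**Step 3: a route to $\mathcal T$.** From any state with $Y\le\kappa'J$, we prescribe a sequence of *moves*, each adding one failure. Choose a leader $i$. Write $g_a$ for the current gaps relative to $i$, and $g=\min_{a\ne i}g_a$. A *push* adds a failure to an arm $a\ne i$ of gap $g$. A *drop* adds a failure to $i$.

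- *Phase A.* While $g_1>0$, push if $g<\min(g_1,\Lambda_i/\eta)$, and drop otherwise.
- *Phase B.* Set $i=1$, and push until $g\ge J$.

A drop occurs only when $g\ge1$. Thus $i$ stays a leader during Phase A, and arm 1 is a leader when that phase ends. Arm 1 is never moved, and no arm is moved beyond $m_1+J$. The route therefore reaches $\mathcal T$ in $O(J)$ moves.

Let $G=\lceil2h/\eta\rceil$. Call a move *regular* if $g\ge G$ just before it, and *irregular* otherwise.

**Step 4: the probability of a regular move.** Before a regular move at a time in $I$, arm $i$ dominates. Put $z=\min(\eta g,\Lambda_i)$. Then $z\le\Lambda_2$, because $i\ne1$ in Phase A and $\eta g\le\eta(J-1)<\Lambda_2$ in Phase B.

On $I$ we have $\eta_tg\ge z/(1+1/k)\ge z-O(1)$. By Lemma 6(a), the probability per round that any count changes is at most a number $v$ with $e^{-z}\le v\le\min(1,O(k)e^{-z})$.

If the prescribed move has probability at least $u$ per round, then it is the next change, and occurs within $\lceil e^{\Lambda_2}\rceil$ rounds, with probability at least
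$$u\sum_{0\le n<\lceil1/v\rceil}(1-v)^n\ge\frac u{2v}.$$

For a push, $z=\eta g$ and we may take $u=e^{-z}$. The probability is then $\Omega(1/k)$. For a drop, we may take $u=e^{-\Lambda_i}/2$, and $z\ge\min(\eta g_1,\Lambda_i)$. The probability is then at least
$$\Omega(1/k)\,e^{-(\Lambda_2-\eta g_1)_+}.$$
Each value $g_1\ge1$ occurs in at most one drop. By (5), the product of these bounds over all regular moves is at least
$$e^{\Lambda_2-(1-\varepsilon)C-O(J\log k)}.\tag{6}$$

**Step 5: the probability of an irregular move.** We require each irregular move to occur in a single round.

If $\eta\ge\sqrt k$, then $G=1$, so every irregular move pushes a tied leader. By Lemma 6(b), these moves contribute a factor of at least $e^{-O(J)}$.

If $\eta<\sqrt k$, then $\Lambda_K/\eta\ge G+1$ and $G=O(J/\sqrt k)$. We count the irregular moves.

- At most $KG$ occur in Phase A before the first drop, and at most $KG$ occur in Phase B.
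- After the first drop, $g\ge\min(g_1,G)$ holds throughout Phase A. Every later push in that phase is therefore regular.
- An irregular drop has $g=g_1<G$, so there are at most $G$ of them.

In each irregular move, the arm to be moved has sampling probability at least $e^{-2h}/K$. By (1), the move has probability at least $e^{-O(k\log k)}$. Thus, for either range of $\eta$, the irregular moves contribute a factor of at least
$$e^{-O(C\log k/\sqrt k)}.\tag{7}$$

**Step 6: repetition.** The time allowed for the route is $O(J)e^{\Lambda_2}$ rounds. By (6) and (7), for large $k$ it is completed with probability at least $e^{\Lambda_2}c^{-1+\varepsilon/2}$.

The window $I$ has length $c/(k\eta)$, and $\eta J=O(k)$. It therefore contains $\Omega(ce^{-\Lambda_2}/k^2)$ disjoint blocks of the required length. The probability that $Y\le\kappa'J$ at the start of every block, and that no block visits $\mathcal T$, is at most
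$$\exp\big(-\Omega(c^{\varepsilon/2}/k^2)\big)\le1/c,$$
since $k=O(C)$. Together with Step 2 and Lemma 8, this proves the claim. ∎

### A.5 The Threshold

*Proof of Theorem 4.* By passing to subsequences, assume that all the limits $\theta_a$ exist. Since $c\ell_2^k/C=\ell_2^{k-k^\star}$, the condition $k^\star-k\to\infty$ is equivalent to $\theta_2=\infty$.

Fix $\varepsilon>0$ satisfying (4). Along a subsequence with $\Lambda_2<(1-\varepsilon)C$, we have $\theta_2=\infty$, and Theorem 3(b) applies. So assume $\Lambda_2\ge(1-\varepsilon)C$. Then $k=\Theta(C)$ and $\theta_1=0$. Define $F$ and $X$ as in the theorem, allowing $F=\{1\}$. Put $T=c/C$ and fix $\zeta\in(0,1/2)$.

*Up to time $t_-=\lfloor(1-\zeta)T\rfloor$.* Here $\eta_t\ge C/(1-\zeta)$. The probability that any candidate is a non-leader is at most $TkKc^{-1/(1-\zeta)}=o(1)$. We may therefore replace the process by one that samples uniformly from the leaders.

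By Lemma 6, this process consists of independent, identically distributed cycles. A cycle starts with all counts equal and has two parts.

1. While several leaders remain, each round removes one with probability at least $\ell_1$. The removed arm $a$ is chosen with probability proportional to $\ell_a$. By the memoryless property of exponential variables, the survivor has law $\pi$.
2. The survivor $a$ remains the sole leader for a geometric time with parameter $\ell_a^k$. Its failure makes all counts equal again.

Measure time in units of $T$. The first part of a cycle then has vanishing length, and so does the second part if $a\notin F$. If $a\in F$, the length of the second part converges in law to an exponential variable of rate $\theta_a$, which is infinite when $\theta_a=0$. The number of cycles until arm 1 survives is geometric with the fixed parameter $\pi_1>0$.

Consequently, with probability $1-o(1)$ there is a sole leader $i\in F$ at time $t_-$. Its law converges to that of $X_{1-\zeta}$.

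*Up to time $t_+=\lfloor(1+2\zeta)T\rfloor$.* Here $\eta_t\ge C/2\ge h$, so $i$ dominates until one of its failures is kept. This happens with probability at most $3\zeta\theta_i+o(1)$.

After time $(1+\zeta)T$, and while $i$ dominates, an arm of gap 1 receives a failure with probability at least $c^{-1/(1+\zeta)}$ per round. Since $\zeta Tc^{-1/(1+\zeta)}\to\infty$, all gaps at time $t_+$ are at least 2 with probability at least $1-3\zeta\theta_i-o(1)$.

*After time $t_+$.* Since $\theta_i<\infty$, we have $\Lambda_i\ge(1-o(1))C$. Take $J=2$ and $\eta=C/(1+\zeta)$. Eventually,
$$2\Lambda_i-\eta\ge(1+\zeta/2)C,\qquad t_+\in[c/\eta,2c/\eta].$$
Lemma 8 shows that $i$ then wins with probability $1-o(1)$.

We have proved, for every $a\in F$,
$$\liminf\mathbb P(a\text{ wins})\ge(1-3\zeta\theta_a)\,\mathbb P(X_{1-\zeta}=a).$$
Let $\zeta\to0$. The resulting lower bounds sum to 1 and the events are disjoint, so $\mathbb P(a\text{ wins})\to\mathbb P(X_1=a)$ for every $a$.

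If $\theta_2=\infty$, then $F=\{1\}$. If $\theta_2<\infty$, then $\mathbb P(X_1=2)\ge\pi_2e^{-\theta_2}>0$. This proves the equivalence. ∎

### A.6 Other Values of $\lambda$ and $\gamma$

*Proof of Proposition 5.* Give the pair $(2,r)$ the value $r-\lambda$, and the pair $(1,r)$ the value $\lambda-r$. All values lie in $[-b,b]$, where $b=\max(\lambda,1-\lambda)$. Let $S_t$ be the sum of the kept values. Then $p_{t,2}>p_{t,1}$ exactly when $S_t>0$, and the rule maximizes $|S_{t+1}|$.

In the first round, the rule keeps a value $\pm b$ whenever one is offered. Hence $\mathbb P(S_1=b)$ is at least the probability that a single candidate has value $b$. This is a positive number that does not depend on $k$ or $c$.

While $S_t\ge b$, the rule keeps the largest value offered. Each candidate then has value at least $\alpha>0$ with probability at least $q>0$, where
$$(\alpha,q)=\begin{cases}(1-\lambda,\ w_2/2)&\text{if }\lambda<1,\\ (1,\ \gamma\ell_1/2)&\text{if }\lambda=1\text{ and }\gamma>0.\end{cases}$$
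For $k\ge k_1$, the increments of $S_t$ therefore dominate independent steps that equal $\alpha$ with probability $1-(1-q)^{k_1}$ and $-b$ otherwise. Choose $k_1$ so that these steps have positive mean. Their partial sums stay nonnegative forever with positive probability. On that event, together with $S_1=b$, we have $S_t\ge b$ for all $t\ge1$. ∎
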